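\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\med}{median}

\title{Hypergraph conditions for the ergodicity of\\ products of zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
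\maketitle

\begin{abstract}
A zero-sum game with finitely many states is ergodic if its ergodic equation is solvable for every state-dependent perturbation of the payments. We ask whether this property survives when several games, linked only through the payments, are played in turn. It need not, even for two aperiodic one-player games. Using a hypergraph on pairs of states, we characterize the games whose initial state has no long-run effect whatever game is played alongside, and the games whose product with every ergodic game is ergodic. Action spaces are arbitrary and payments may be unbounded. When the action spaces are finite, the first property is decidable in polynomial time and the second is coNP-hard, although they coincide in the deterministic case. We also construct, for every $k\ge1$, a deterministic game of which $k$ copies form an ergodic game while $k+1$ copies do not. With a single player this is impossible for $k\ge2$.
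\end{abstract}

\noindent\textbf{Keywords:} zero-sum games, Shapley operators, ergodic equation, weak mixing, coupling, directed hypergraphs.

\section{Introduction}

\paragraph{Motivation}
A zero-sum stochastic game is called \emph{ergodic} when its mean payoff is the same for all initial states, and remains so after any state-dependent change of the payments. For finite state spaces, Akian, Gaubert and Hochart~\cite{AGH15,AGH20} proved that a pair of directed hypergraphs decides this property. Large models, however, are often assembled from small components that evolve separately and interact only through the payments. It is then natural to ask whether ergodicity can be checked one component at a time.

For finite Markov chains, the only obstacle is periodicity. Games have another one. Suppose that Player \MAX\ controls a counter $s\in\Z_3$, to which he adds $0$ or $1$ at each stage, and that Player \MIN\ controls a counter $y\in\Z_3$, from which she subtracts $0$ or $1$. Each counter can be set to any value in exactly two stages. Now let the players move in turn, \MAX\ first, and let \MAX\ receive one unit at each stage that begins with $s+y\in\{0,1\}$. From such a position he moves to $s+y=1$, and the next stage again begins in this set. From $s+y=2$, \MIN\ can always return to $s+y=2$. So the mean payoff is $1$ or $0$, depending on the initial state.

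\paragraph{Main results}
Playing two games in turn defines a product $T\otimes U$ of their Shapley operators. We study three properties of $T$ that are equivalent for finite Markov chains. All state spaces are finite.

We call $T$ \emph{completely ergodic} if its initial state has no long-run effect in $T\otimes U$, for any $U$ and any joint payments. Theorem~\ref{thm:complete} shows that this holds exactly when every node is reachable from the diagonal in a hypergraph on pairs of states, built from the hypergraphs of~\cite{AGH15}. The effect of the initial state is then bounded independently of $U$ and of the horizon. For finite action spaces, the condition can be tested in polynomial time, whereas the weaker property of ergodicity is coNP-hard.

We call $T$ a \emph{multiplier} if $T\otimes U$ is ergodic for every ergodic $U$. Theorem~\ref{thm:mult} characterizes multipliers by means of the same hypergraph. Among deterministic games with finite action spaces, and among one-player games, the multipliers are the completely ergodic games. In general they form a strictly larger class.

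Finally, all the powers $T^{\otimes k}$ of a multiplier are ergodic, but the converse fails. Theorem~\ref{thm:index} shows that the powers of a deterministic game can cease to be ergodic at any prescribed exponent.

\paragraph{Related results}
The criterion announced in~\cite{AGH15} is proved in~\cite{AGH20}, building on~\cite{GG04,Hoc19}, and we use the language of dominions of~\cite{AGH20}. Lins~\cite{Lin23} went further by characterizing the operators whose set of bias vectors is nonempty and bounded. These criteria concern a single operator. They apply to any given product, but do not provide a test covering all partners $U$. Garrec~\cite{Gar19} studied product games in which each player controls one component, and asked whether the uniform and asymptotic values exist under communication assumptions. The example of the two counters is a discrete relative of the resonances of differential games on the torus~\cite{AB10,Car10}.

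Our questions are modelled on weak mixing. For transformations preserving a probability measure, ergodicity of the square, ergodicity of all powers and the multiplier property are equivalent. For infinite measures they are not~\cite{KP63,ALW79}, and we borrow the term \emph{ergodic index} from Kakutani and Parry~\cite{KP63}. The sufficiency part of Theorem~\ref{thm:complete} is a coupling, or doubling of variables, argument. Such arguments are standard for Markov chains~\cite{Oll09} and yield regularity estimates for games~\cite{LP18}. Here the coupling condition is also shown to be necessary, by turning its failure into a second game.

Section~\ref{sec:prelim} recalls the ergodicity criterion and defines products. Section~\ref{sec:main} contains the three theorems and their algorithmic consequences. Section~\ref{sec:compar} compares them with the one-player theory and gives examples.

\section{Preliminaries on zero-sum games and their products}
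\label{sec:prelim}

\subsection{Shapley operators}
Let $S$ be a set of $n$ states. We write $e_X$ for the indicator vector of $X\subset S$, $e=e_S$, and $\|x\|_{\mathsf H}=\max_s x_s-\min_s x_s$ for Hilbert's seminorm. A \emph{Shapley operator} on $S$ is an order-preserving map $T:\R^S\to\R^S$ such that $T(x+\lambda e)=T(x)+\lambda e$ for $\lambda\in\R$. Such a map is continuous. A game in which \MIN\ chooses $a$, \MAX\ replies with $b$ and receives $r_s^{ab}$, and the next state has law $P_s^{ab}$, has the operator
\begin{equation}\label{eq:shapley}
T_s(x)=\inf_a\sup_b\big(r_s^{ab}+P_s^{ab}x\big).
\end{equation}
If a state-dependent payment $g\in\R^S$ is added, the value in horizon $k$ is $(g+T)^k(0)$.

We call $T$ \emph{finite} if it has the form~\eqref{eq:shapley} with finitely many actions, and \emph{deterministic} if moreover the $P_s^{ab}$ are Dirac masses. By distributivity, finite min-max expressions in the coordinates give deterministic operators. We call $T$ \emph{convex} if every $T_s$ is convex, as happens when \MAX\ is the only player. Statements on convex operators carry over to concave ones by exchanging the players.

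\subsection{Hypergraphs and dominions}
In a directed hypergraph $\Hc$, a set of nodes is \emph{invariant} if it contains the head of every hyperarc whose tail it contains, and $\reach(X,\Hc)$ is the least invariant set containing $X$. The hypergraphs $\Hc^\pm$ of~\cite{AGH15} have a hyperarc $(X,\{s\})$ when $T_s(\alpha e_X)\to\pm\infty$ as $\alpha\to\pm\infty$. We allow $s\in X$. Such hyperarcs do not affect reachability, but they matter for products. The same information is carried by the families
\[
\A_s=\Big\{A\subset S:\ \sup_{\alpha\ge0}T_s(\alpha e_{S\setminus A})<\infty\Big\},\qquad
\B_s=\Big\{B\subset S:\ \inf_{\alpha\ge0}T_s(-\alpha e_{S\setminus B})>-\infty\Big\},
\]
written $\A_s(T)$ and $\B_s(T)$ when necessary. In a finite game, these are the sets to which \MIN\ and \MAX, respectively, can confine the next state. Both families contain $S$ and are closed under taking supersets. Moreover,
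\begin{equation}\label{eq:cross}
A\cap B\neq\emptyset\qquad\text{for all }A\in\A_s,\ B\in\B_s,
\end{equation}
since otherwise $\alpha+T_s(-\alpha e_{S\setminus B})=T_s(\alpha e_B)\le T_s(\alpha e_{S\setminus A})$ for all $\alpha\ge0$.

A \emph{\MIN\ dominion} is a nonempty set $I$ such that $I\in\A_s$ for all $s\in I$. \emph{\MAX\ dominions} are defined in the same way from the $\B_s$.

\begin{theorem}[{\cite{AGH15}, \cite[Th.~2.1]{AGH20}}]\label{thm:AGH}
For a Shapley operator $T$, the following are equivalent:
\begin{enumerate}
\item every \MIN\ dominion meets every \MAX\ dominion;
\item every slice space $\{x:\alpha e+x\le T(x)\le\beta e+x\}$ is bounded in Hilbert's seminorm;
\item for every $g\in\R^S$, the ergodic equation $g+T(u)=\lambda e+u$ has a solution $(\lambda,u)\in\R\times\R^S$.
\end{enumerate}
\end{theorem}

Such an operator is \emph{ergodic}, and $u$ is a \emph{bias vector}. We shall use the following observation and its dual.

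\begin{lemma}\label{lem:limit}
Let $(x^k)$ be a sequence in $\R^S$ whose coordinates are bounded on $A$ and tend to $+\infty$ outside $A$. Then $T_s(x^k)$ is bounded if and only if $A\in\A_s$.
\end{lemma}

\begin{proof}
We have $\alpha_ke_{S\setminus A}-\gamma e\le x^k\le\beta_ke_{S\setminus A}+\gamma e$ for a constant $\gamma$ and some $\alpha_k,\beta_k\to+\infty$. Apply $T_s$.
\end{proof}

\subsection{Products}
The \emph{product} of Shapley operators $T$ on $S$ and $U$ on $Y$ is the Shapley operator on $S\times Y$ given by
\[
(T\otimes U)_{(s,y)}(x)=T_s\big(s'\mapsto U_y(x(s',\cdot))\big).
\]
A stage of this game consists of a stage on the first board followed by a stage on the second, all moves being observed. For stochastic matrices it is the Kronecker product. The same formula defines independence for nonlinear expectations~\cite{Pen19}.

If a superscript $[m]$ means that an operator acts on the $m$th variable alone, then $T\otimes U=T^{[1]}\circ U^{[2]}$. The product is therefore associative, and $T^{\otimes k}=T^{[1]}\circ\dots\circ T^{[k]}$. For $X\subset S\times Y$, put $X_s=\{y:(s,y)\in X\}$.

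\begin{lemma}\label{lem:product}
A set $X$ belongs to $\A_{(s,y)}(T\otimes U)$ if and only if $\{s':X_{s'}\in\A_y(U)\}$ belongs to $\A_s(T)$. The same holds for $\B$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:limit} to the vectors $x^k_{s'}=U_y(ke_{Y\setminus X_{s'}})$, and argue dually for $\B$.
\end{proof}

In particular, the cylinder over a dominion of either factor is a dominion. Hence the factors of an ergodic product are ergodic.

Let $x$ be a function on a product having $S$ as a distinguished factor. A \emph{fiber} of $x$ is a vector of $\R^S$ obtained by freezing the other variables. We denote by $\|x\|_S$ the largest Hilbert seminorm of a fiber.

\begin{definition}
A Shapley operator $T$ on $S$ is \emph{completely ergodic} if
\[
\|(g+T\otimes U)^k(0)\|_S=o(k)
\]
for every Shapley operator $U$ on a finite set $Y$ and every $g\in\R^{S\times Y}$. It is a \emph{multiplier} if $T\otimes U$ is ergodic for every ergodic $U$. Its \emph{ergodic index} is the supremum of the $k$ such that $T^{\otimes k}$ is ergodic, and is $0$ if $T$ is not ergodic.
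\end{definition}

The first definition does not presuppose that the mean payoff of the product exists.

\section{Hypergraph conditions for the ergodicity of products}
\label{sec:main}

\subsection{A hypergraph on pairs of states}
We associate with $T$ a hypergraph $\Hc^\times$ as follows:
\begin{itemize}
\item its set of nodes is $S\times S$;
\item $(Q,\{(s,t)\})$ is a hyperarc if $Q$ meets $A\times B$ for all $A\in\A_s$ and $B\in\B_t$.
\end{itemize}
It depends only on $(\Hc^+,\Hc^-)$. Let $\Delta$ be the diagonal of $S\times S$. A possibly empty relation $R\subset(S\times S)\setminus\Delta$ is \emph{separating} if
\begin{equation}\label{eq:sep}
\text{for every }(s,t)\in R\text{ there are }A\in\A_s\text{ and }B\in\B_t\text{ with }A\times B\subset R.
\end{equation}
The separating relations are the complements of the invariant sets of $\Hc^\times$ that contain $\Delta$. Thus, for $D,E\subset S$, the largest separating relation contained in $D\times E$ is
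\[
R(D,E)=S^2\setminus\reach\big(\Delta\cup(S^2\setminus(D\times E)),\ \Hc^\times\big).
\]

To interpret this, place two tokens on the board. \MIN\ restricts the moves of the first, \MAX\ restricts those of the second, and they cooperate to keep the tokens apart. Disjoint dominions $I,J$ give the separating relation $I\times J$, with which neither player needs to see the other token. A general separating relation lets each of them see both.

\subsection{Reachability conditions for complete ergodicity}
Let $\D$ be the set of functions $d:S\times S\to[0,\infty)$ that vanish on $\Delta$. For $d\in\D$, put
\[
L_d=\{x\in\R^S:\ x_t-x_s\le d(s,t)\text{ for all }s,t\}.
\]

\begin{theorem}\label{thm:complete}
For a Shapley operator $T$ on $S$, the following are equivalent:
\begin{enumerate}
\item $\reach(\Delta,\Hc^\times)=S\times S$;
\item for every $c\ge0$ there is $d\in\D$ such that $T_t(x)-T_s(x)\le d(s,t)-c$ for all $x\in L_d$ and $s\ne t$;
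\item for every $c\ge0$ there is $M$ such that, for all Shapley operators $U',U$ and $F=U'\otimes T\otimes U$,
\[
\|F(x)-x\|_S\le c\ \Longrightarrow\ \|x\|_S\le M,
\qquad
\|g\|_S\le c\ \Longrightarrow\ \sup_k\|(g+F)^k(0)\|_S\le M;
\]
\item $T$ is completely ergodic.
\end{enumerate}
If these conditions fail, then (iv) fails for a deterministic $U$ with at most $n(n-1)$ states.
\end{theorem}

The proof uses the order-preserving map $\Theta_c:\D\to\D$ given by
\[
\Theta_c(d)(s,t)=\max\Big\{0,\ c+\max_{x\in L_d}\big(T_t(x)-T_s(x)\big)\Big\},\qquad s\neq t.
\]
The inner maximum exists because $L_d$ is nonempty and compact modulo $\R e$.

\begin{lemma}\label{lem:transfer}
Let $F=U'\otimes T\otimes U$ and $\|g\|_S\le c$. If the fibers of $x$ lie in $L_d$, then those of $g+F(x)$ lie in $L_{\Theta_c(d)}$.
\end{lemma}

\begin{proof}
For any real $\gamma$, the inequality $x(\cdot,t,\cdot)\le x(\cdot,s,\cdot)+\gamma$ is preserved when a Shapley operator acts on the first or the third variable. So the fibers still lie in $L_d$ after $U$ has acted. After $T$ has acted, the inequality holds for $s\ne t$ with $\gamma=\Theta_c(d)(s,t)-c$. It is preserved by $U'$, and adding $g$ increases $\gamma$ by at most $c$.
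\end{proof}

\begin{lemma}\label{lem:bounded}
If the only separating relation is the empty one, then $\{d\in\D:d\le\Theta_c(d)\}$ is bounded.
\end{lemma}

\begin{proof}
Suppose that $d^k\le\Theta_c(d^k)$ and $m_k:=\max d^k\to\infty$. Pass to a subsequence along which each $m_k-d^k(s,t)$ converges in $[0,\infty]$, and let $R$ be the set of pairs for which the limit is finite. Then $R$ is nonempty and avoids $\Delta$. We show that it satisfies~\eqref{eq:sep}.

Fix $(s,t)\in R$. For large $k$ we have $d^k(s,t)>0$, so some $x^k\in L_{d^k}$ satisfies $T_t(x^k)-T_s(x^k)\ge d^k(s,t)-c$. Adding a constant, we may assume that $0\le x^k\le m_ke$. Then
\[
T_s(x^k)-T_t(x^k-m_ke)\le m_k-d^k(s,t)+c=O(1).
\]
Since $T_s(x^k)\ge T_s(0)$ and $T_t(x^k-m_ke)\le T_t(0)$, both terms on the left are bounded. Pass to a further subsequence along which all $x_i^k$ and $m_k-x_i^k$ converge in $[0,\infty]$. Let $A$ be the set of $i$ for which $x_i^k$ is bounded, and $B$ the set of $i$ for which $m_k-x_i^k$ is bounded. Lemma~\ref{lem:limit} and its dual give $A\in\A_s$ and $B\in\B_t$. For $(s',t')\in A\times B$,
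\[
d^k(s',t')\ge x^k_{t'}-x^k_{s'}\ge m_k-O(1),
\]
so $(s',t')\in R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Assume (i), which says that no nonempty relation is separating. Let $M$ be the bound given by Lemma~\ref{lem:bounded}. The sequence $d^k=\Theta_c^k(0)$ is nondecreasing, so $d^k\le\Theta_c(d^k)$ and hence $d^k\le M$. By Lemma~\ref{lem:transfer}, the fibers of $(g+F)^k(0)$ lie in $L_{d^k}$. This proves the second implication in (iii). For the first, let $d$ be the least element of $\D$ such that $L_d$ contains the fibers of $x$. Lemma~\ref{lem:transfer} with $g=x-F(x)$ gives $d\le\Theta_c(d)$, so $d\le M$.

To get (ii), let $d=\lim_k d^k$, $x\in L_d$ and $0<\theta<1$. Then $\theta x\in L_{d^k}$ for large $k$, so $c+T_t(\theta x)-T_s(\theta x)\le d(s,t)$ for $s\neq t$. Let $\theta$ tend to $1$.

Condition (iii) implies (iv): take for $U'$ the identity on one state. Condition (ii) says that $\Theta_c(d)\le d$, so it implies (iv) by Lemma~\ref{lem:transfer}.

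Finally, suppose that (i) fails, and let $R\neq\emptyset$ be separating. We build a second board on which the players report the positions of the two tokens. Its state space is $Y=R$. For $y=(s,t)\in R$, choose $A(y)$ and $B(y)$ as in~\eqref{eq:sep}, and put
\[
U_y(x)=\min_{s'\in A(y)}\ \max_{t'\in B(y)}x_{(s',t')}.
\]
Consider the subsets of $S\times Y$
\[
I=\{(s,(s,t)):(s,t)\in R\},\qquad J=\{(t,(s,t)):(s,t)\in R\}.
\]
They are disjoint because $R$ avoids $\Delta$. We have $I_{s'}\in\A_y(U)$ for $s'\in A(y)$, and $J_{t'}\in\B_y(U)$ for $t'\in B(y)$. By Lemma~\ref{lem:product}, $I$ is a \MIN\ dominion and $J$ is a \MAX\ dominion of $F=T\otimes U$.

We conclude with an estimate from~\cite[Sec.~2.3]{AGH20}. Let $I^c$ be the complement of $I$. By the definition of dominions, there is $\gamma\ge0$ such that
\[
F(\alpha e_{I^c})\le\alpha e_{I^c}+\gamma e,\qquad F(\alpha e_J)\ge\alpha e_J-\gamma e\qquad(\alpha\ge0).
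\]
Take $g=\rho e_J$ with $\rho=2\gamma+1$. By induction, $v^k=(g+F)^k(0)$ satisfies
\[
k(\rho e_J-\gamma e)\le v^k\le k(\rho e_{I^c}+\gamma e).
\]
For $y=(s,t)\in R$ this gives $v^k(t,y)-v^k(s,y)\ge k$, so (iv) fails.
\end{proof}

\begin{corollary}\label{cor:free}
Let $T$ be completely ergodic and let $c\ge0$. There is a constant $M$ with the following property for every $N$. If $g\in\R^{S^N}$ changes by at most $c$ when one coordinate of the state changes, then $g+T^{\otimes N}$ has a bias vector, and each of its bias vectors changes by at most $M$ when one coordinate changes.
\end{corollary}

\begin{proof}
Apply the first implication of (iii) to each factor in turn. It bounds all slice spaces, so Theorem~\ref{thm:AGH} provides a bias vector $u$. It also gives the stated bound, since $T^{\otimes N}(u)-u=\lambda e-g$.
\end{proof}

\subsection{Reachability conditions for multipliers}
The second board constructed above need not be ergodic. To decide when an ergodic one exists, we need one more notion.

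\begin{definition}
A \emph{trap} of a \MIN\ dominion $D$ is a nonempty set $V\subset D$ such that, for every $s\in V$, every $A\in\A_s$ contained in $D$ meets $V$. Traps of a \MAX\ dominion are defined in the same way from the $\B_s$.
\end{definition}

Thus, a player who must stay in $D$ cannot make sure of leaving $V$. Every dominion is a trap of itself.

\begin{theorem}\label{thm:mult}
A Shapley operator $T$ is a multiplier if and only if, for every \MIN\ dominion $D$ and every \MAX\ dominion $E$, there are traps $V$ of $D$ and $W$ of $E$ such that
\[
V\times W\subset\reach\big(\Delta\cup(S^2\setminus(D\times E)),\ \Hc^\times\big).
\]
\end{theorem}

\begin{lemma}\label{lem:trap}
Let $I$ be a dominion of one player for $T\otimes U$. Its projection $D$ on $S$ is a dominion of that player for $T$. For every trap $V$ of $D$, the set $I[V]=\bigcup_{s\in V}I_s$ is a dominion of that player for $U$. In particular, so is the projection $I[D]$ of $I$ on $Y$.
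\end{lemma}

\begin{proof}
We treat \MIN. Let $(s,y)\in I$. By Lemma~\ref{lem:product}, the set $A=\{s':I_{s'}\in\A_y(U)\}$ belongs to $\A_s(T)$. It is contained in $D$, so $D\in\A_s(T)$. If $s\in V$, pick $s'\in A\cap V$. Then $I[V]$ contains $I_{s'}$, so it belongs to $\A_y(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
The condition fails for $(D,E)$ exactly when $R(D,E)$ meets every product $V\times W$ of traps.

Suppose that $U$ is ergodic and that $T\otimes U$ has disjoint dominions $I$ of \MIN\ and $J$ of \MAX. Let $D,E$ be their projections on $S$, and let
\begin{equation}\label{eq:R0}
R_0=\{(s,t):I_s\cap J_t\ne\emptyset\}\subset(D\times E)\setminus\Delta.
\end{equation}
Given $y\in I_s\cap J_t$, the sets $A=\{s':I_{s'}\in\A_y(U)\}$ and $B=\{t':J_{t'}\in\B_y(U)\}$ belong to $\A_s(T)$ and $\B_t(T)$. Property~\eqref{eq:cross} for $U$ gives $A\times B\subset R_0$. Thus $R_0$ is separating, and $R_0\subset R(D,E)$. For traps $V$ and $W$, the sets $I[V]$ and $J[W]$ are dominions of the two players for $U$, so they meet. This means that $R_0$ meets $V\times W$.

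Conversely, suppose that $R=R(D,E)$ meets every product of traps. Call $(s,A)$ a \emph{left entry} if $s\in D$, $A\in\A_s(T)$ and $A\subset D$. Call $(t,B)$ a \emph{right entry} if $t\in E$, $B\in\B_t(T)$ and $B\subset E$. Let $Y$ consist of the following records:
\begin{itemize}
\item $(s,A;t,B)$, for all left and right entries with $(s,t)\in R$ and $A\times B\subset R$;
\item $(s,A;*)$ for every left entry, and $(*;t,B)$ for every right entry.
\end{itemize}
For $s\in D$, let $Y_s$ be the set of records whose left entry has state $s$. For $t\in E$, define $Y^t$ likewise from right entries. These sets are nonempty. By~\eqref{eq:sep},
\begin{equation}\label{eq:records}
Y_s\cap Y^t\neq\emptyset\iff(s,t)\in R.
\end{equation}
Put $\G_y=\{Y_{s'}:s'\in A\}$ if $y$ has left entry $(s,A)$, and $\G_y=\{Y\}$ if it has none. Put $\G'_y=\{Y^{t'}:t'\in B\}$ if $y$ has right entry $(t,B)$, and $\G'_y=\{Y\}$ if it has none. Define
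\[
U_y(x)=\frac12\min_{G\in\G_y}\max_{z\in G}x_z+\frac12\max_{G\in\G'_y}\min_{z\in G}x_z.
\]
By~\eqref{eq:records}, every member of $\G_y$ meets every member of $\G'_y$, so the second term never exceeds the first. Evaluating at $\pm\alpha e_{Y\setminus X}$, we find that $\A_y(U)$ and $\B_y(U)$ consist of the supersets of members of $\G_y$ and $\G'_y$, respectively.

By Lemma~\ref{lem:product}, the sets $\{(s,y):s\in D,\ y\in Y_s\}$ and $\{(t,y):t\in E,\ y\in Y^t\}$ are dominions of \MIN\ and \MAX\ for $T\otimes U$. They are disjoint by~\eqref{eq:records}, so this product is not ergodic.

It remains to show that $U$ is ergodic. Let $I'$ be a \MIN\ dominion of $U$, and put $V=\{s\in D:Y_s\subset I'\}$. Every member of every $\A_y(U)$ contains some $Y_s$, so $V\ne\emptyset$. If $(s,A)$ is a left entry with $s\in V$, then $(s,A;*)\in I'$, so $I'$ contains $Y_{s'}$ for some $s'\in A$. Hence $V$ is a trap of $D$. Similarly, a \MAX\ dominion $J'$ of $U$ gives a trap $W=\{t\in E:Y^t\subset J'\}$ of $E$. Choose $(s,t)\in R\cap(V\times W)$. Then $I'\cap J'\supset Y_s\cap Y^t\neq\emptyset$.
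\end{proof}

\begin{corollary}\label{cor:mult}
Let $T$ be a Shapley operator.
\begin{enumerate}
\item If $T$ is completely ergodic, it is a multiplier. If it is a multiplier, its ergodic index is infinite.
\item If $T$ is deterministic or convex, it is a multiplier if and only if it is completely ergodic.
\item For $0<\varepsilon<1$, the operator $\varepsilon\,\mathrm{Id}+(1-\varepsilon)T$ is a multiplier if and only if $T$ is ergodic.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $T$ is completely ergodic, every $R(D,E)$ is empty. A multiplier is ergodic, as a one-state $U$ shows, and so are its powers, by induction.

(ii) For a relation $R$, write $R[V]$ for the image of $V$ and $R^{-1}[W]$ for the preimage of $W$. If $R\subset D\times E$ is separating and $V$ is a trap of $D$, then $R[V]$ is empty or a \MAX\ dominion. Indeed, for $(s,t)\in R$ with $s\in V$, the set $A$ in~\eqref{eq:sep} meets $V$, so $B\subset R[V]$. Dually, $R^{-1}[W]$ is empty or a \MIN\ dominion for every trap $W$ of $E$.

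Assume that $T$ is ergodic and that $R=R(S,S)$ is nonempty, so that $R^{-1}[S]$ is a \MIN\ dominion. It suffices to show that the condition of Theorem~\ref{thm:mult} fails.

If $T$ is deterministic, $T_s(\alpha e_X)$ is either $\alpha+O(1)$ or $O(1)$ as $\alpha\to+\infty$. So for every $X$, either $X\in\B_s$ or $S\setminus X\in\A_s$. Take $D=E=S$. Every trap $V$ of $D$ is then a \MAX\ dominion, and every trap $W$ of $E$ is a \MIN\ dominion. By ergodicity, $V$ meets $R^{-1}[S]$. Hence $R[V]$ is a \MAX\ dominion, and it meets $W$.

If $T$ is convex, each $\A_s$ has a least element, by~\eqref{eq:convex} below. Let $D$ be a minimal \MIN\ dominion inside $R^{-1}[S]$. Taking the least $A$ in~\eqref{eq:sep} shows that $R'=R\cap(D\times S)$ is separating. So $E=R'[D]$ is a \MAX\ dominion and $R'\subset R(D,E)$. For each trap $W$ of $E$, the set $(R')^{-1}[W]$ is nonempty, so it is a \MIN\ dominion inside $D$. It therefore equals $D$ and meets every trap $V$.

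(iii) The families of the new operator at $s$ consist of the members of $\A_s$ and $\B_s$ that contain $s$. So it has the same dominions as $T$, and every singleton in a dominion is a trap. If $T$ is ergodic, take $V=W=\{s\}$ with $s\in D\cap E$. The converse follows from (i).
\end{proof}

\subsection{The ergodic index}

\begin{theorem}\label{thm:index}
For every integer $K\ge2$, there is a deterministic operator with $4K^4$ states whose ergodic index is $K-1$.
\end{theorem}

Each board will carry a clock and a counter. \MIN\ moves the counter during a fraction $1/K$ of the period, and \MAX\ moves it, $K-1$ times more slowly, during the rest. With $K$ evenly staggered clocks, their effects on the sum of the counters balance at every stage. With fewer boards, \MAX\ is left alone long enough to set all the counters.

\begin{proof}
Put $q=2K$, $\ell=2K^2$ and $p=K\ell$. A state is a pair $(\varphi,z)\in\Z_p\times\Z_q$, where the \emph{phase} $\varphi$ is represented in $\{0,\dots,p-1\}$. Let
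\[
T_{(\varphi,z)}(x)=
\begin{cases}
\min_{0\le a<K}x_{(\varphi+1,z-a)}&\text{if }0\le\varphi<\ell,\\[2pt]
\max\{x_{(\varphi+1,z)},\,x_{(\varphi+1,z+1)}\}&\text{if }\ell\le\varphi<p-1,\\[2pt]
\max\{x_{(0,z)},\,x_{(0,z+1)},\,\min_{z'\in\Z_q}x_{(p-1,z')}\}&\text{if }\varphi=p-1.
\end{cases}
\]
The last term lets \MAX\ \emph{wait} in phase $p-1$, at the price of letting \MIN\ reset the counter. The operator $T$ and its powers are positively homogeneous, and they map indicator vectors to indicator vectors.

\emph{The operator $F=T^{\otimes k}$ is ergodic for $k<K$.} Call a state \emph{calm} if its phase is at least $\ell+q$. From any state, \MAX\ can force the play to be at a given calm state $t$ after exactly $2p$ stages. He advances to phase $p-1$, waits as long as needed, and then advances to the phase of $t$. The last $q$ moves are his, and they suffice to set the counter. Thus $T^{2p}(e_{\{t\}})=e$.

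Since $T(0)=0$, the operator $F$ acts factor by factor on indicators of product sets. So $F^{2p}(e_{\{\mathbf t\}})=e$ for every tuple $\mathbf t$ of calm states. If $I$ is a \MIN\ dominion of $F$, homogeneity gives $F(e_{I^c})\le e_{I^c}$, whence $F^{2p}(e_{I^c})\ne e$. Therefore $I$ contains all tuples of calm states.

Now let $J$ be a \MAX\ dominion of $F$. The set of possible successors of a tuple $\mathbf s$ belongs to $\A_{\mathbf s}(F)$. By~\eqref{eq:cross}, every tuple in $J$ has a successor in $J$, so $J$ contains an infinite play. During $p$ consecutive stages, a board visits each phase other than $p-1$ at most once. Hence it fails to be calm at most $\ell+q$ times. Since
\[
k(\ell+q)\le(K-1)(\ell+q)=p-2K<p,
\]
there is a stage at which all boards are calm. So $J$ meets $I$.

\emph{The operator $T^{\otimes K}$ is not ergodic.} Call $\boldsymbol\varphi\in\Z_p^K$ \emph{staggered} if $\varphi_m=\varphi_1+(m-1)\ell$ for all $m$. Exactly one entry of such a vector lies in $\{0,\dots,\ell-1\}$. Put $w(\varphi)=1-K$ for these phases and $w(\varphi)=1$ for the others. For staggered $\boldsymbol\varphi$, let
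\[
r_m(\boldsymbol\varphi)=K+\sum_{j>m}w(\varphi_j),\qquad 0\le m\le K.
\]
Then $r_0=r_K=K$ and $1\le r_m\le q-1$. Write $Z_r=\{0,-1,\dots,1-r\}\subset\Z_q$. For $1\le r\le q-1$,
\begin{equation}\label{eq:arcs}
\begin{aligned}
\{z:\ z\in Z_r\text{ or }z+1\in Z_r\}&=Z_{r+1},\\
\{z:\ z-a\in Z_r\text{ for all }0\le a<K\}&=Z_{r+1-K}\quad\text{if }r\ge K.
\end{aligned}
\end{equation}
Let $X^m$ be the set of tuples of states such that, for some staggered $\boldsymbol\varphi$, the phases are
\[
(\varphi_1+1,\dots,\varphi_m+1,\varphi_{m+1},\dots,\varphi_K)
\]
and the sum of the counters lies in $Z_{r_m(\boldsymbol\varphi)}$.

We claim that $T^{[m]}(e_{X^m})=e_{X^{m-1}}$ for $1\le m\le K$. The waiting term is always $0$, because a reset can put the sum outside any proper subset of $\Z_q$. The other terms advance the $m$th phase by one, so they vanish unless the phases have the form required in $X^{m-1}$. When they have that form, the claim follows from~\eqref{eq:arcs} and $r_{m-1}=r_m+w(\varphi_m)$.

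Since $X^0=X^K$, the nonconstant vector $e_{X^0}$ and all its positive multiples are fixed by $T^{\otimes K}$. This operator therefore has an unbounded slice space.
\end{proof}

\subsection{Algorithmic aspects}

\begin{corollary}
For finite games given in the form~\eqref{eq:shapley}, complete ergodicity is decidable in polynomial time. So is the multiplier property for deterministic games and for one-player games. For general finite games, the multiplier property is decidable and coNP-hard.
\end{corollary}

\begin{proof}
Let $\Sigma_s^{ab}$ be the support of $P_s^{ab}$. Condition~\eqref{eq:sep} at $(s,t)$ reads
\begin{equation}\label{eq:test}
\exists a\ \forall\tilde a\ \exists\tilde b\ \forall b:\qquad\Sigma_s^{ab}\times\Sigma_t^{\tilde a\tilde b}\subset R.
\end{equation}
Start from $S^2\setminus\Delta$ and repeatedly delete the pairs that violate~\eqref{eq:test}. This yields $R(S,S)$ after at most $n^2$ rounds, each of polynomial cost. Theorem~\ref{thm:complete} and Corollary~\ref{cor:mult}(ii) give the first two assertions.

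Theorem~\ref{thm:mult} is a finite test for multipliers. Ergodicity of deterministic games is coNP-hard (\cite{YZ04}; see also~\cite{AGH15}). By Corollary~\ref{cor:mult}(iii), the map $T\mapsto(\mathrm{Id}+T)/2$ reduces it to the multiplier property.
\end{proof}

We do not know whether it is decidable that a finite game has infinite ergodic index. By Theorem~\ref{thm:index}, testing a fixed power is not enough.

\section{Comparison with earlier results and examples}
\label{sec:compar}

\subsection{Markov chains and one-player games}
For a Markov chain, both $\A_s$ and $\B_s$ consist of the sets that contain all successors of $s$. Theorem~\ref{thm:complete}(i) then says that two independent copies can meet, wherever they start. This is the classical condition that there be a single final class and that it be aperiodic.

For convex $T$, let $\Sigma_s$ be the set of variables on which $T_s$ depends. By~\cite[Cor.~2.4 and Lemma~2.5]{AGH20},
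\begin{equation}\label{eq:convex}
\A_s=\{A:A\supset\Sigma_s\},\qquad B\in\B_s\ \Longrightarrow\ B\cap\Sigma_s\in\B_s.
\end{equation}
The usual argument for Markov chains then shows that Theorem~\ref{thm:index} requires two players.

\begin{proposition}\label{prop:convex}
The ergodic index of a convex Shapley operator is $0$, $1$ or $\infty$.
\end{proposition}

\begin{proof}
Consider the graph with arcs from $s$ to the elements of $\Sigma_s$. By~\eqref{eq:convex}, the \MIN\ dominions are its nonempty closed sets, and a nonempty intersection of a \MAX\ dominion with a closed set is a \MAX\ dominion. In particular, every \MIN\ dominion is a \MAX\ dominion. The operator $T^{\otimes k}$ is convex too, and by Lemma~\ref{lem:product} its graph is the $k$th direct power of that of $T$.

If $T$ is ergodic, its graph has a single final class $C$. If $C$ is periodic, then $C^2$ contains two disjoint nonempty closed sets, and the index is $1$. Otherwise $C^k$ is closed and strongly connected. By Lemma~\ref{lem:trap}, each coordinate projection of a \MAX\ dominion of $T^{\otimes k}$ meets $C$. Intersecting successively with the $k$ cylinders over $C$, we find that every \MAX\ dominion meets $C^k$. Every \MIN\ dominion then meets $C^k$ and, being closed, contains it. So $T^{\otimes k}$ is ergodic.
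\end{proof}

For instance, the counter $T_s(x)=\max(x_s,x_{s+1})$ on $\Z_3$ is ergodic with an aperiodic final class, so its index is infinite. The example in the introduction shows that it is not a multiplier.

For an undirected graph with closed neighborhoods $N[s]$, consider the control problem $T_s(x)=\max_{t\in N[s]}x_t$. Condition~\eqref{eq:sep} asks for $t'\in N[t]$ with $N[s]\times\{t'\}\subset R$. A nonempty separating relation is thus a set of positions from which a robber at $t$ escapes forever from a cop at $s$. Hence $T$ is a multiplier exactly when the graph is cop-win, that is, dismantlable~\cite{NW83}. Ergodicity only requires the graph to be connected.

\subsection{Simultaneous moves}
Two finite games can also be combined by letting \MIN\ move on both boards, and then \MAX\ on both, with independent transitions. A completely ergodic game and an ergodic game still give an ergodic game under this rule.

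Indeed, suppose that $I,J$ are disjoint dominions of \MIN\ and \MAX. Their projections on the second board are dominions, so the relation $R_0$ of~\eqref{eq:R0} is nonempty. Given $y\in I_s\cap J_t$, let $(a,a')$ be a move of \MIN\ at $(s,y)$ that keeps the play in $I$. For each action $\tilde a$ at $t$, let $(\tilde b,b')$ be a reply to $(\tilde a,a')$ at $(t,y)$ that keeps the play in $J$. These choices satisfy~\eqref{eq:test} for $R_0$, which contradicts Theorem~\ref{thm:complete}. We do not claim the converse statements for this rule.

\subsection{Examples}
\emph{A multiplier that is not completely ergodic.} On $\Z_5$, let
\[
T_s(x)=\tfrac12x_s+\tfrac12\med(x_s,x_{s+1},x_{s+2}).
\]
The minimal members of both $\A_s$ and $\B_s$ are $\{s,s+1\}$ and $\{s,s+2\}$. A dominion contains a cycle with steps $1$ or $2$, so it has at least three elements. Hence any two dominions meet, and $T$ is a multiplier by Corollary~\ref{cor:mult}(iii). However, $S^2\setminus\Delta$ is separating. If $t-s=\pm2$, take $A=\{s,s+1\}$ and $B=\{t,t+1\}$. If $t-s=\pm1$, take $A=\{s,s+2\}$ and $B=\{t,t+2\}$. Together with the counter on $\Z_3$, this shows that neither implication in Corollary~\ref{cor:mult}(i) can be reversed.

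\emph{A game with unbounded payments.} The example of~\cite{AGH15} is
\[
T_1(x)=x_1+h(\min(x_2,x_3)-x_1),\qquad T_2(x)=x_1-h(x_1-x_3),\qquad T_3(x)=x_3,
\]
where $h(z)=z$ for $z\ge-1$ and $h(z)=-1-\log(-z)$ for $z\le-1$. The minimal members of its families are as follows.
\[
\begin{array}{c|ccc}
s&1&2&3\\\hline
\A_s&\{1,2\},\ \{1,3\}&\{3\}&\{3\}\\
\B_s&\{2,3\}&\{1,3\}&\{3\}
\end{array}
\]
In $\Hc^\times$, every pair $(s,t)$ with $s\in\{2,3\}$ is reached from $(3,3)$. The pair $(1,2)$ is reached from $(1,1)$, and $(1,3)$ is reached from $\{(2,3),(3,3)\}$. So this game, shown to be ergodic in~\cite{AGH15}, is completely ergodic, and Corollary~\ref{cor:free} applies to any number of copies of it.

\end{document}
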